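\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{Res}

\title[Isolating an algebraic function with few derivatives]{The number of derivative inequalities needed to isolate an algebraic function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Maaz and Strzebo\'nski reduce algebraic programs to polynomial programs by replacing a radical expression with one new variable, a defining polynomial of degree $d$ in that variable, and sign conditions on its $d$ derivatives. We ask how many of these derivative inequalities must be kept. On each connected component of their construction, $\sqrt{8d}$ always suffice. If all roots are real and the function is the largest one, $O(d^{1/4}\log^{37}d)$ suffice. In that case the exponent $1/4$ is optimal: the minimal polynomial of a short expression with $n$ square roots, for which $d=2^n$, needs $\Omega(d^{1/4}/\log d)$ derivatives on some component. For the minimal polynomial of $\sqrt{x_1}+\dots+\sqrt{x_n}$, the smallest set of derivatives that works on the whole nonnegative orthant has size $2^{n/2}$, up to factors polynomial in $n$. For arbitrary roots, the optimal exponent on a component is left between $1/4$ and $1/2$.
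\end{abstract}

\maketitle

\section{Introduction}

This paper is about systems of the form
\begin{equation}\label{eq:system}
p(z,x)=0,\qquad \sigma_i\,p^{(i)}(z,x)>0\quad(i\in I),
\end{equation}
where $x\in\R^n$, the real polynomial $p$ has degree $d$ in $z$, derivatives are taken in $z$, $\sigma_i=\pm1$, and $I\subseteq\{1,\dots,d\}$.

Maaz and Strzebo\'nski \cite{MS} use such systems to remove radicals from optimization problems. Given a radical expression $f(x)$, they compute a polynomial $p$ with $p(f(x),x)=0$ and work on the open set
\[
A=\{x\in\R^n:\res_z(p,p^{(i)})(x)\neq0\text{ for }i=1,\dots,d\}.
\]
Over a connected component of $A$, the real roots of $p$ are continuous functions, and each derivative has a constant nonzero sign along each root. With $I=\{1,\dots,d\}$ and suitable signs, \eqref{eq:system} singles out any one of these roots \cite[Theorem 3]{MS}. This gives a bound of $d$ inequalities per component \cite[Theorem 4]{MS}, in addition to those describing the component.

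The degree $d$ can be exponential in the number of radicals, and every inequality adds a multiplier to a sum-of-squares relaxation. In the experiments of \cite{MS}, components are merged and redundant derivatives are dropped. We study how far this pruning can go.

\subsection{Related Literature}

The encoding of a real root by the signs of the derivatives is due to Coste and Roy \cite{CR}, and is called the Thom encoding. It is a standard tool for sign determination and quantifier elimination \cite{BPR,PR}. For the largest root of a real-rooted polynomial all the signs are positive, and the inequalities are those that Renegar \cite{Ren} uses to describe hyperbolicity cones. Kostov \cite{Kos} studies the related question of which coefficient signs are compatible with given numbers of positive and negative roots.

A set of coordinates that distinguishes one sign vector from the others in a family is known as a teaching set \cite{GK}. A halving argument shows that \emph{some} root is determined by $\lceil\log_2d\rceil$ derivative signs. Meiburg \cite[Appendix G.3]{Mei} recently used this in work on the existential theory of the reals. A reformulation, however, has to isolate a \emph{prescribed} root. For that problem we know of no earlier sublinear upper bound, and of no earlier lower bound that is a power of $d$.

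We borrow the barrier method of Batson, Spielman and Srivastava \cite{BSS}, in a form close to \cite[Lemma 4.3]{MSS}, and the saddle point treatment of Taylor coefficients found in Hayman \cite{Hay}. One selection step is modeled on the two-ends reduction of Wolff \cite{Wol}. We were also guided by the principle that differentiation spreads zeros apart \cite{FR}.

\subsection{Outline of the Idea}

The smallest case of pruning occurs, after a translation, in \cite[Section 4.2]{MS}.

\begin{example}
The minimal polynomial of $\sqrt{x_1}+\sqrt{x_2}$ is $p=z^4-2(x_1+x_2)z^2+(x_1-x_2)^2$. For distinct positive $x_1,x_2$, list its four roots in decreasing order. The condition $p'>0$ excludes the second and fourth, and $p'''=24z>0$ excludes the third. So $I=\{1,3\}$ is enough.
\end{example}

The following heuristic explains our exponents. The first derivative excludes only one root from each close pair. Seen from a root $a$, a close pair to the right of $a$ produces a run of negative terms in the sequence $p'(a),p''(a),\dots$, and in the critical cases this run has length about $\sqrt d$. There is room for about $\sqrt d$ disjoint runs. With $m$ pairs there are about $m^2$ runs, so they can be kept disjoint until $m$ is about $d^{1/4}$. Each pair then needs its own derivative. When components are merged, a single run can move through about $\sqrt d$ disjoint positions, and each position needs its own derivative.

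\subsubsection{Reduction to One Variable}

Call a real univariate polynomial $p$ of degree $d$ \emph{generic} if none of $p',\dots,p^{(d)}$ vanishes at a real root of $p$.

\begin{definition}
Fix a real root $\rho$ of a generic polynomial $p$. For any other real root $a$, let
\[
S(a)=\{i: p^{(i)}(a)\,p^{(i)}(\rho)<0\}.
\]
A set $I$ \emph{isolates} $\rho$ if it meets every such $S(a)$.
\end{definition}

For $x\in A$, the polynomial $p(\cdot,x)$ is generic. Since the signs are constant on a component, $I$ singles out a root over the component exactly when it isolates that root at one point of the component.

\subsubsection{Our Contributions}

We prove four results about the size of $I$.
\begin{enumerate}
\item On a component, $\sqrt{8d}$ derivatives suffice for every real root (Theorem~\ref{thm:sqrt}).
\item For the minimal polynomial of an expression with $n$ square roots and $O(n)$ operations, some component needs $\Omega(2^{n/4}/n)$ derivatives (Theorem~\ref{thm:lower}). Here $d=2^n$, all roots are real, and the expression is the largest root.
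\item Whenever all roots are real, $O(d^{1/4}\log^{37}d)$ derivatives suffice for the largest root (Theorem~\ref{thm:upper}). So the example is optimal in its class, up to logarithmic factors.
\item For the minimal polynomial of $\sqrt{x_1}+\dots+\sqrt{x_n}$, the least number of derivatives that works on the whole orthant lies between $\Omega(n^{-1/2}2^{n/2})$ and $O(n^62^{n/2})$ (Theorem~\ref{thm:sum}).
\end{enumerate}

Throughout, roots are counted with multiplicity in sums, products and root counts. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Isolating an Arbitrary Root}

A root that is far from $\rho$ in the ordering disagrees with $\rho$ on many derivatives. This alone gives a sublinear bound.

\begin{theorem}\label{thm:sqrt}
Every real root of a generic polynomial of degree $d$ is isolated by a set of at most $\sqrt{8d}$ derivatives.
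\end{theorem}

\begin{proof}
Assume $d\ge2$. Let $a$ be the $j$-th real root on one side of $\rho$. Let $F_i$ be the number of roots of $p^{(i)}$ between $a$ and $\rho$, so that $i\in S(a)$ exactly when $F_i$ is odd. Rolle's theorem gives $F_1\ge j$ and $F_{i+1}\ge F_i-1$, while $F_d=0$. The sequence therefore takes each of the values $1,\dots,j$, and $|S(a)|\ge j/2$. If $j$ is odd, then $1\in S(a)$, because the real roots are simple.

Put $1$ in $I$, and include every other index independently with probability $\theta=\sqrt{2/d}$. Then add one element of each $S(a)$ that has been missed. The expected size of $I$ is at most
\[
1+\theta d+2\sum_{k\ge1}(1-\theta)^k=\theta d+\frac2\theta-1<\sqrt{8d}.\qedhere
\]
\end{proof}

\begin{remark}
Given the derivative signs at all real roots, the method of conditional expectations finds such a set in polynomial time. So the pruning can be done at the sample point that Algorithm 2 of \cite{MS} already chooses in each component.
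\end{remark}

\section{A Radical Expression That Needs Many Inequalities}

From now on, the univariate polynomial $p$ is real-rooted with positive leading coefficient, and $\rho$ is its largest root. For a root $a$ we write
\[
S(a)=\{i:p^{(i)}(a)<0\}.
\]
This agrees with the earlier definition when $p$ is generic, and we also use it when $p$ is not.

Our first lemma says that differentiating $z^Dq(z)$ roughly rescales the sign pattern of $q$.

\begin{lemma}\label{lem:transport}
Let $q$ be a real polynomial, let $D\ge2$ be even, and let $0\le i\le D/2+1$. For $z>0$, put $y=\lambda_iz$, where $\lambda_i=(D+1)/(D+1-i)$. If $q(y)\ne0$ and
\begin{equation}\label{eq:far}
\sum_{q(r)=0}\frac{y}{|y-r|}\le\frac{\sqrt D}{2},
\end{equation}
then the $i$-th derivative of $z^Dq(z)$ at $z$ has the sign of $q(y)$.
\end{lemma}

\begin{proof}
Let $j=D+1-i$. By the Leibniz rule, the derivative is a positive multiple of
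\[
\sum_k\varphi_k\,q^{(k)}(z),\qquad \varphi_k=\binom ik\frac{z^k}{j(j+1)\cdots(j+k-1)}.
\]
The polynomial $\varphi(\zeta)=\sum_k\varphi_k\zeta^k$ is a multiple of the Laguerre polynomial $L_i^{(D-i)}(-z\zeta)$. Hence $\varphi(\zeta)=\prod_\nu(1+\alpha_\nu\zeta)$ with all $\alpha_\nu>0$, and
\[
\sum_\nu\alpha_\nu=\varphi_1=y-z,\qquad
\sum_\nu\alpha_\nu^2=\varphi_1^2-2\varphi_2=\frac{iy^2}{(D+1)(j+1)}\le\frac{y^2}{D}.
\]
Write $\psi(\zeta)=\varphi(\zeta)e^{-(y-z)\zeta}=1+\sum_{k\ge2}\psi_k\zeta^k$. For complex $u$ we have $|(1+u)e^{-u}|\le e^{|u|^2/2}$. So $|\psi|\le\sqrt e$ on the circle $|\zeta|=\sqrt D/y$, and $|\psi_k|\le\sqrt e\,(y/\sqrt D)^k$. Taylor's formula gives
\[
\sum_k\varphi_k\,q^{(k)}(z)=q(y)+\sum_{k\ge2}\psi_k\,q^{(k)}(y).
\]
Since $|q^{(k)}(y)|\le|q(y)|\,(\sum_r|y-r|^{-1})^k$, the last sum has absolute value at most $\sqrt e\sum_{k\ge2}2^{-k}|q(y)|<|q(y)|$.
\end{proof}

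For large $n$, let $m=\lfloor(n-22)/4\rfloor$ and
\[
g_n(x)=\bigl(1+\sqrt{x_1}+\dots+\sqrt{x_m}\bigr)\bigl(1+\sqrt{x_{m+1}}\bigr)\cdots\bigl(1+\sqrt{x_n}\bigr).
\]
The $2^n$ choices of signs for the radicals give distinct Galois conjugates. They are the roots of the minimal polynomial $p$, which is monic of degree $d=2^n$. As $p$ is irreducible, $A$ is dense. The set $A$ avoids the coordinate hyperplanes, where $p$ has multiple roots. On the positive orthant all the roots are real, and $g_n$ is the largest.

\begin{theorem}\label{thm:lower}
For the minimal polynomial of $g_n$, there is a component of $A$ in the positive orthant on which every set that isolates $g_n$ has at least $c\,2^{n/4}/n$ elements.
\end{theorem}

\begin{proof}
Let $K=2^{m+2}$ and $D=2^n-2^m$, so that $D\ge2^{13}K^4$. Let $\mathcal B$ be the set of the $K/8$ odd integers between $7K/8$ and $9K/8$. Define the point $x^*$ by
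\[
x_1=0,\qquad \sqrt{x_j}=2^{j-2}/K\quad(2\le j\le m),\qquad x_j=1\quad(j>m).
\]
Rescale $z$ by the positive factor $2^{n-m}/K$, which affects no signs. Then $p(\cdot,x^*)$ becomes a positive multiple of
\[
P(z)=z^D\prod_{b\in\mathcal B}(z-b)^2.
\]
For a prime $\beta\in\mathcal B$, put $q_\beta=\prod_{b\in\mathcal B\setminus\{\beta\}}(z-b)^2$. Then
\[
P^{(i+2)}(\beta)=(i+2)(i+1)\,(z^Dq_\beta)^{(i)}(\beta).
\]

Call $i\le D/2+1$ \emph{critical} for $\beta$ if $|\lambda_i-b/\beta|<1/(4K^2)$ for some $b\in\mathcal B\setminus\{\beta\}$. Such a fraction $b/\beta$ is in lowest terms. Two of them with different prime denominators $\beta,\beta'$ therefore differ by at least $1/(\beta\beta')>1/(2K^2)$. So no index is critical for two primes.

Suppose that $i\le D/2+1$ is not critical for $\beta$, and let $y=\lambda_i\beta<4K$. Every $b\in\mathcal B\setminus\{\beta\}$ satisfies $|y-b|>1/(5K)$, and at most one satisfies $|y-b|<1$. The sum in \eqref{eq:far} for $q_\beta$ is thus at most $8K(5K+K/8)=41K^2\le\sqrt D/2$. Lemma~\ref{lem:transport} gives $P^{(i+2)}(\beta)>0$.

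For $i=D/2+1$ and any $z\ge\beta$, we have $y=\lambda_iz>7K/4$, and the sum in \eqref{eq:far} is less than $K$. So the real-rooted polynomial $(z^Dq_\beta)^{(D/2+1)}$ has all its roots below $\beta$. It follows that $P^{(i+2)}(\beta)>0$ for $D/2+1\le i\le d-2$ as well.

Now choose $x\in A$ with positive coordinates, sufficiently close to $x^*$. Each double root $\beta$ splits into two simple real roots. Let $a_\beta$ be the larger one. An even number of roots lie above it, so $p'(a_\beta,x)>0$. By continuity,
\[
S(a_\beta)\subseteq\{i+2: i\text{ is critical for }\beta\}.
\]
These sets are pairwise disjoint, and at most one $a_\beta$ is the largest root. An isolating set must meet all the others. By the prime number theorem, $\mathcal B$ contains at least $cK/\log K\ge c\,2^{n/4}/n$ primes.
\end{proof}

\section{Isolating the Largest Root}

We now show that the exponent $1/4$ cannot be increased for the largest root of a real-rooted polynomial. Multiple roots are allowed. In this section $\ell=\log_2d$, the degree $d$ is sufficiently large, and $o(1)$ denotes a quantity that tends to zero uniformly as $d\to\infty$.

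\subsection{Sparse Roots}

Random derivatives dispose of every root $a$ for which $S(a)$ is dense in some initial segment.

\begin{definition}
Let $0<\varepsilon<1$. A set $S\subseteq\{1,\dots,d\}$ is \emph{$\varepsilon$-sparse} if $|S\cap[1,H]|\le\varepsilon H$ for all $H>0$. A root $a$ is $\varepsilon$-sparse if $S(a)$ is.
\end{definition}

\begin{lemma}\label{lem:random}
Given $M\ge2$ subsets of $\{1,\dots,d\}$, none of them $\varepsilon$-sparse, there is a set of $O(\varepsilon^{-1}\ell\log M)$ indices that meets them all.
\end{lemma}

\begin{proof}
Each set has density at least $\varepsilon/2$ in $\{1,\dots,H\}$ for some power of two $H\le2d$. For every such power, draw $\lceil4\varepsilon^{-1}\ln M\rceil$ uniform indices from $\{1,\dots,H\}$. Each set is missed with probability at most $M^{-2}$.
\end{proof}

For a root $a$ and $s>0$, let $N(a,s)$ be the number of roots in $(a,a+s]$, and put
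\[
t(a,s)=\sum_{r\le a}\frac{s}{s+a-r},
\]
where $r$ runs over roots of $p$. Note that $1\le t(a,s)\le d$ and that $t(a,s)/s$ decreases with $s$. The next lemma says that a sparse root has much less weight on its right than on its left.

\begin{lemma}\label{lem:right}
If $a$ is an $\varepsilon$-sparse root and $\varepsilon\le1/28$, then for every $s>0$,
\[
N(a,s)\le7\varepsilon\,t(a,s)\qquad\text{and}\qquad\sum_{r>a}\frac{s}{s+r-a}\le7\varepsilon\ell\,t(a,s).
\]
\end{lemma}

\begin{proof}
We start with a barrier step. Let $f$ be real-rooted of degree at least two, with all roots below $b$, and suppose $f'(b)/f(b)\le\Phi$. We claim that all roots of $f'$ lie below $b'=b-1/\Phi$, and that $f''(b')/f'(b')\le\Phi$. By decreasing $b$, we may assume $f'(b)/f(b)=\Phi$. Then $b'$ exceeds every root of $f$, and hence every root of $f'$. To the right of these roots, $g=f/f'$ is concave, being proportional to a harmonic mean of positive linear functions. So $g(b)\le g(b')+g'(b')g(b)$. Substituting $g'=1-gf''/f'$ proves the claim.

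Normalize $a=0$ and $s=1$, and abbreviate $N=N(0,1)$ and $t=t(0,1)$. Write $p=p_1\prod_{r>1}(1-z/r)$. Then $p_1'(2)/p_1(2)\le t+N$. Let $H=\lceil2(t+N)\rceil$. By repeated barrier steps, either $H\ge\deg p_1$ or $p_1^{(H)}$ has only negative roots. In both cases, all sign changes in the coefficients of $p_1$ occur among the indices $0,\dots,H$. By Descartes' rule there are at least $N$ of them.

Dividing a power series by $1-z/r$ with $r>0$ replaces its coefficients by positively weighted partial sums. This cannot increase the number of sign changes in an initial segment. So $p$ also has at least $N$ sign changes among these indices, and
\[
N/2\le|S(0)\cap[1,H]|\le\varepsilon(3t+2N).
\]
The first bound follows.

For the second, let $r_j$ be the $j$-th root to the right of $a$, and let $s_j=s+r_j-a$. Then $j\le N(a,s_j)\le7\varepsilon\,t(a,s)\,s_j/s$. Now sum the resulting bounds on $s/s_j$.
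\end{proof}

\subsection{Runs of Negative Derivatives}

We will find negative Taylor coefficients by weighting the coefficients on circles of varying radius. The following lemma limits the total weight that one coefficient can receive.

\begin{lemma}\label{lem:weight}
For a nonzero polynomial $\sum_ic_iz^i$, let $\mu_\lambda(i)=|c_i|e^{i\lambda}/\sum_j|c_j|e^{j\lambda}$. Let $\Lambda$ be a finite union of compact intervals. If $\mu_\lambda(i)\le\kappa\le1/10$ for all $i$ and all $\lambda\in\Lambda$, then $\int_\Lambda\mu_\lambda(i)\,d\lambda\le C\kappa^2$ for every $i$.
\end{lemma}

\begin{proof}
Assume $c_i\ne0$ and let $g(\lambda)=\ln\mu_\lambda(i)$. Then $-g''$ is the variance of $\mu_\lambda$. It is nonnegative everywhere, and it is at least $c/\kappa^2$ on $\Lambda$, since a distribution on the integers with atoms at most $\kappa$ has half its mass at distance at least $1/(5\kappa)$ from its mean.

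Consider the part of $\Lambda$ where $g'\le0$. Let $\lambda_0$ be its least point, and let $u(\lambda)$ be the measure of $\Lambda\cap[\lambda_0,\lambda]$. Integrating twice gives $g(\lambda)\le\ln\kappa-c\,u(\lambda)^2/\kappa^2$. So this part contributes at most $\kappa\int_0^\infty e^{-cu^2/\kappa^2}du\le C\kappa^2$. The part where $g'\ge0$ is symmetric.
\end{proof}

The main estimate has two halves. Widely spread roots to the right of $a$ force many negative derivatives at $a$, and roots close to $a$ share negative derivatives.

\begin{lemma}\label{lem:main}
Let $a$ be an $\varepsilon$-sparse root with $\varepsilon\le\ell^{-6}$. Let $s>0$, $t=t(a,s)$ and $\Delta=s/\sqrt t$. Suppose that $(a-s,a]$ contains at most $t/2$ roots, and that the set $Y$ of roots in $[a+s,a+2s]$ is nonempty. Then:
\begin{enumerate}
\item[(i)] $Y$ can be covered by at most $C\varepsilon\ell^2\sqrt t$ intervals of length $\Delta$.
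\item[(ii)] There is a finite nonempty set $W$ of integers such that $|S(a')\cap W|\ge c|W|/\ell$ for every root $a'\in[a,a+\Delta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $a=0$ and $s=1$. Let $a'$ be any root in $[0,\Delta]$, and let $Z$ be the multiset of roots in $[1/2,3]$.

\emph{Step 1: the roots outside $Z$.} The hypothesis on $(-1,0]$ and Lemma~\ref{lem:right} give
\[
\sum_{r\le0}\frac1{1+|r|}=t,\qquad\sum_{r\le0}\frac{|r|}{(1+|r|)^2}\ge\frac t4,\qquad\sum_{r>0}\frac1{1+r}\le\frac{7t}{\ell^5}.
\]
In particular $1\le|Z|\le28t/\ell^5$, so $\Delta=o(1)$. If $w\in\mathbb C$ is within $1/4$ of $[1,2]$ and $r\notin Z$, then $|w-r|$ is comparable to $1+|r|$. For all such $w$, and for absolute constants $c_0,C_0>0$, we obtain
\begin{equation}\label{eq:outside}
c_0t\le\sum_{r\notin Z}\frac{a'-r}{|w-r|^2}\le C_0t,\qquad
\sum_{r\notin Z}\Bigl(\frac1{|w-r|}+\frac1{|w-r|^2}\Bigr)\le Ct.
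\end{equation}

\emph{Step 2: grouping the roots in $Z$.} Put $B=22C_0$. A \emph{block} is a half-open dyadic interval $E$ that is maximal subject to containing at least $Bt|E|^2$ roots of $Z$. The blocks are disjoint and cover $Z$. By maximality, $E$ contains fewer than $4Bt|E|^2$ roots of $Z$. Hence
\begin{equation}\label{eq:size}
4Bt|E|^2>1\qquad\text{and}\qquad|E|=O(\ell^{-5/2}).
\end{equation}
In particular, the blocks have $O(\ell)$ different lengths.

Call a block $E$ \emph{free} if $\dist(E,E')>\ell^2|E'|$ for every longer block $E'$. Start at the block containing a point $y\in Y$, and move to a longer block that violates this condition for as long as one exists. The lengths at least double, so we stop at a free block $E$ with $\dist(y,E)\le3\ell^2|E|=o(1)$. Let $\mathcal E$ be the set of free blocks reached in this way. If $G$ is the least number of intervals of length $\Delta$ that cover $Y$, then \eqref{eq:size} gives
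\begin{equation}\label{eq:cover}
\sum_{E\in\mathcal E}|E|\ge cG\Delta/\ell^2.
\end{equation}

Fix $E\in\mathcal E$, with length $\eta$ and center $b_E$. For real $b$ with $|b-b_E|\le\eta$ and any $\Gamma\ge1$, we claim that
\begin{equation}\label{eq:poisson}
\sum_{r\in Z}\frac1{(b-r)^2+\Gamma^2\eta^2}\le CBt\Bigl(\frac1\Gamma+\frac1\ell\Bigr).
\end{equation}
The blocks of length at most $\eta$ place at most $4Bt\eta^2$ roots in each dyadic interval of length $\eta$, so they contribute $O(Bt/\Gamma)$. The blocks of a fixed length $\eta'>\eta$ are disjoint and lie at distance at least $(\ell^2-1)\eta'$ from $b$, so they contribute $O(Bt/\ell^2)$. Summing over the lengths proves \eqref{eq:poisson}.

\emph{Step 3: the size of $p$ on a circle.} Keep $|b-b_E|\le\eta$, and let $R=b-a'\in[0.9,2.1]$. For $w=a'+Re^{\mathrm i\theta}$ with $0\le\theta\le\pi$, put $v=|w-b|^2/R=4R\sin^2(\theta/2)$. Every real $r$ satisfies
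\[
|w-r|^2=(b-r)^2+(r-a')v.
\]
Therefore $F(v)=\ln|p(w)|^2$ is concave on $(0,4R)$, with
\[
F'(v)=\sum_r\frac{r-a'}{|w-r|^2},\qquad F''(v)=-\sum_r\frac{(r-a')^2}{|w-r|^4}.
\]
For $r\in Z$ we have $1/3\le r-a'\le3$. If $v\le4\eta^2$, each root in $E$ contributes at least $1/(11\eta^2)$ to $F'$, so \eqref{eq:outside} gives $F'(v)\ge Bt/22$. Let $M(R)$ be the maximum of $|p|$ on the circle. Integrating over $(0,4\eta^2]$ and using \eqref{eq:size}, we get
\begin{equation}\label{eq:cancel}
|p(b)|\le e^{-1/44}M(R).
\end{equation}

The contribution of $Z$ to $F'(\Gamma^2\eta^2)$ is at most three times the left side of \eqref{eq:poisson}. By \eqref{eq:outside}, we can fix an absolute constant $\Gamma\ge2$ such that $F'(\Gamma^2\eta^2)<0$ for large $d$. So $F$ attains its maximum at some $v^*\in[4\eta^2,\Gamma^2\eta^2]$, corresponding to an angle $\theta^*=o(1)$.

For $|v-v^*|\le\eta^2$, the roots in $E$ give $-F''(v)\ge ct/\eta^2$. The number $\xi=\eta/(2\sqrt{Bt})$ is less than $\eta^2$ by \eqref{eq:size}, so $F(v^*\pm\xi)\le F(v^*)-c$. Concavity then gives $F(v)\le F(v^*)+c-c|v-v^*|/\xi$ for all $v$. Also $|v-v^*|\ge\sqrt{v^*}\,|\sqrt v-\sqrt{v^*}|\ge c\eta|\theta-\theta^*|$. Thus
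\begin{equation}\label{eq:decay}
|p(w)|\le CM(R)\,e^{-c\sqrt t\,|\theta-\theta^*|}.
\end{equation}

Write $p(a'+z)=\sum_ic_iz^i$, and let $\mu=\mu_{\ln R}$ be the distribution in Lemma~\ref{lem:weight}. Its normalizing sum $\sum_j|c_j|R^j$ is at least $M(R)$. Cauchy's integral formula and \eqref{eq:decay} give $|c_i|R^i\le CM(R)/\sqrt t$. Moreover, $1-2\mu(S(a'))=p(b)/\sum_j|c_j|R^j$. Together with \eqref{eq:cancel}, this shows that
\begin{equation}\label{eq:mu}
\max_i\mu(i)\le C/\sqrt t\qquad\text{and}\qquad\mu(S(a'))\ge c.
\end{equation}

\emph{Step 4: locating the weight.} Let $Q$ be the convex set of all $w$ with $|w-b_E|\le3\Gamma\eta$ and $\operatorname{Im}w\ge\eta$. On $Q$ we have $\sum_r|w-r|^{-2}=O(t)$, by \eqref{eq:outside} and \eqref{eq:poisson}. We also have $\sum_r|w-r|^{-1}=O(t)$, by \eqref{eq:outside} and the Cauchy--Schwarz inequality on $Z$. As $\Delta=O(\eta)$, there is a real number $h=O(t)$, independent of $a'$, such that
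\begin{equation}\label{eq:logder}
\operatorname{Re}\frac{(w-a')p'(w)}{p(w)}=h+O(t\eta)\qquad(w\in Q).
\end{equation}

Now let $b$ lie in the closure of $E$, and let $R'=R\pm\eta/2$. Step 3 applies to the circle of radius $R'$. It shows that the maximum point on this circle lies in $Q$, and so does its radial projection to the circle of radius $R$. Integrating \eqref{eq:logder} between these two points gives
\[
\ln M(R')-\ln M(R)\le h\ln(R'/R)+Ct\eta^2.
\]
Given $i$, choose the sign in $R'$ to be that of $i-h$. Cauchy's inequality yields
\[
\mu(i)\le(R/R')^iM(R')/M(R)\le\exp\bigl(-|i-h|\eta/5+Ct\eta^2\bigr).
\]
Let $W_E$ be the set of integers within $C_1\ell t\eta$ of $h$. Since $t\eta^2\ge c$, a large enough absolute constant $C_1$ makes $\mu(i)\le d^{-2}$ outside $W_E$. Hence $\mu(S(a')\cap W_E)\ge c$.

\emph{Step 5: counting.} As $b$ ranges over the closure of $E$, the number $\ln R$ ranges over an interval $\Lambda_E$ of length at least $c\eta$. Integrate the last inequality over $\Lambda_E$. By \eqref{eq:mu} and Lemma~\ref{lem:weight}, each index contributes at most $C/t$. Therefore
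\[
|S(a')\cap W_E|\ge ct\eta\ge c|W_E|/\ell,
\]
which proves (ii).

For (i), take $a'=0$ and apply Lemma~\ref{lem:weight} to the union of the $\Lambda_E$ over $E\in\mathcal E$. These intervals have disjoint interiors. All elements of all the sets $W_E$ are at most $Ct$, because $\ell|E|=o(1)$. Using \eqref{eq:cover}, we get
\[
C\varepsilon t\ge|S(0)\cap[1,Ct]|\ge ct\sum_{E\in\mathcal E}|E|\ge cG\sqrt t/\ell^2.\qedhere
\]
\end{proof}

\subsection{Choosing the Derivatives}

It remains to find a place where both halves of Lemma~\ref{lem:main} apply to the same group of roots.

\begin{theorem}\label{thm:upper}
Let $p$ be real-rooted of degree $d\ge2$, with positive leading coefficient and largest root $\rho$. There is a set $I$ of size $O(d^{1/4}\log^{37}d)$ such that $\rho$ is the only solution of $p=0$, $p^{(i)}\ge0$ $(i\in I)$. In particular, if $p$ is generic, then $I$ isolates $\rho$.
\end{theorem}

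\begin{proof}
All derivatives are nonnegative at $\rho$, so we must meet $S(a)$ for each root $a<\rho$. Assume that $d$ is large, and put $\varepsilon=d^{-1/4}$ and $\delta=\varepsilon\ell^{-36}$. Lemma~\ref{lem:random} handles the roots that are not $\varepsilon$-sparse with $O(d^{1/4}\ell^2)$ indices.

Let $X$ be any nonempty set of $\varepsilon$-sparse roots below $\rho$. We will show that some index lies in $S(a)$ for more than $\delta|X|$ elements $a\in X$. Greedy selection then handles all the sparse roots with $O(\ell/\delta)$ indices, as required. Suppose that there is no such index.

\emph{Step 1: the distance to $\rho$.} Put $h(a)=t(a,\rho-a)=\sum_{r\le a}(\rho-a)/(\rho-r)\in[1,d]$. If $a,a'\in X$ and $\rho-a\le(\rho-a')/4$, then Lemma~\ref{lem:right} gives
\[
h(a)\le N(a',\rho-a')+h(a')/4\le h(a')/2.
\]
So the distances $\rho-a$ are covered by at most $\ell+1$ ranges of the form $(L/4,L]$. Fix one that accounts for a subset $X_0\subseteq X$ with $|X_0|\ge|X|/(\ell+1)$.

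\emph{Step 2: no interval of length $L/d^3$ contains more than $\delta|X|$ points of $X_0$.} For $a\in X_0$, let $\gamma_i=p^{(i)}(a)(\rho-a)^i/i!$ and $\gamma=\sum_i|\gamma_i|$. Since $\sum_i\gamma_i=p(\rho)=0$, some $i$ has $\gamma_i\le-\gamma/(2d)$. If $a'=a+u(\rho-a)$ and $|u|\le4/d^3$, then
\[
\frac{p^{(i)}(a')(\rho-a)^i}{i!}=\sum_{k\ge0}\binom{i+k}k\gamma_{i+k}u^k\le\gamma_i+d|u|\gamma<0.
\]
So $i\in S(a')$ for all roots $a'$ within $L/d^3$ of $a$, and the assertion follows from our assumption.

\emph{Step 3: intervals with two heavy ends.} Let $X'\subseteq X_0$ with $|X'|>2\delta|X|$. We claim that the convex hull of $X'$ contains an interval, longer than $L/d^3$, whose first and last tenths each contain at least $|X'|/(50\ell)$ points of $X'$. Start with the hull, and delete an end tenth whenever it has too few points. During the first $\lceil20\ell\rceil$ deletions more than half of $X'$ remains, so by Step 2 the length stays above $L/d^3$. Since $0.9^{20\ell}<d^{-3}$, the process stops before that many deletions. This proves the claim.

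For $k=1,\dots,31$, apply the claim to $X_{k-1}$ to get an interval $J_k$. Let $X_k$ consist of the points of $X_{k-1}$ in the last tenth of $J_k$ if $k$ is odd, and in the first tenth if $k$ is even. Each $X_k$ has at least $c\ell^{-32}|X|$ points, so the claim continues to apply. Since $|J_1|/|J_{31}|\le d^3$, some odd $k\le29$ satisfies $|J_k|\le d^{1/5}|J_{k+2}|$.

Choose three points of $X$: $a_0$ in the first tenth of $J_k$, $a$ in the first tenth of $J_{k+2}$, and $b$ in the last tenth of $J_{k+1}$. From left to right we have $a_0$, $a$, the set $X_{k+2}$, and $b$. Put $s=0.6|J_{k+2}|$ and $s'=0.6|J_{k+1}|\ge10s$.

\emph{Step 4: applying Lemma~\ref{lem:main} twice.} Let $y$ be a root in $J_{k+1}$ and let $\tau\in\{s,s'\}$. Then $\tau\le y-a_0\le2d^{1/5}\tau$. By Lemma~\ref{lem:right}, the number of roots in $(y-\tau,y]$ is at most
\[
N(a_0,y-a_0)\le7\varepsilon\sum_{r\le a_0}\frac{y-a_0}{y-r}\le28\varepsilon d^{1/5}\,t(y,\tau)\le t(y,\tau)/2.
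\]
This verifies the corresponding hypothesis of Lemma~\ref{lem:main} in both applications below.

Let $t=t(a,s)$ and $\Delta=s/\sqrt t$. We have $X_{k+2}\subseteq[a+s,a+2s]$. By part (i), this set is covered by $C\ell^2d^{1/4}$ intervals of length $\Delta$. One of them contains a subset $X^*\subseteq X_{k+2}$ with $|X^*|\ge c\varepsilon\ell^{-34}|X|$.

Let $y=\min X^*$. Then $b\in[y+s',y+2s']$, and
\[
t(y,s')\le(s'/s)\,t+N(a,2s)\le(s'/s+14\varepsilon)\,t\le(s'/s)^2\,t.
\]
Thus $s'/\sqrt{t(y,s')}\ge\Delta$, and part (ii), applied at $y$ with scale $s'$, covers every point of $X^*$. Averaging over $W$ gives an index that lies in $S(a')$ for at least
\[
c|X^*|/\ell\ge c\varepsilon\ell^{-35}|X|>\delta|X|
\]
points $a'\in X^*$. This is a contradiction.
\end{proof}

\section{Merging the Components of a Sum of Square Roots}

So far, $I$ has been allowed to depend on the component. We now ask for one set that works on all components in the orthant, for the function $f_n=\sqrt{x_1}+\dots+\sqrt{x_n}$. Its minimal polynomial is
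\[
p(z,x)=\prod_{\sigma\in\{\pm1\}^n}\Bigl(z-\sum_j\sigma_j\sqrt{x_j}\Bigr),\qquad d=2^n.
\]
Say that $I$ \emph{describes} $f_n$ at $x\in[0,\infty)^n$ if $f_n(x)$ is the only solution of $p(z,x)=0$, $p^{(i)}(z,x)\ge0$ $(i\in I)$.

\begin{theorem}\label{thm:sum}
Some set of size $O(n^62^{n/2})$ describes $f_n$ at every point of $[0,\infty)^n$. Every set that describes $f_n$ at all points of $A\cap(0,\infty)^n$ has size $\Omega(n^{-1/2}2^{n/2})$.
\end{theorem}

\begin{proof}
Assume that $n=\ell$ is large. Write $u_j=\sqrt{x_j}$ and $u(T)=\sum_{j\in T}u_j$. The roots are the numbers $\rho-2u(T)$ with $T\subseteq\{1,\dots,n\}$.

\emph{Upper bound.} Let $\varepsilon=n^{-3}d^{-1/2}$. We first show that no root $a<\rho$ is $\varepsilon$-sparse. Suppose that $a$ is, and put $s=\rho-a$, $t=t(a,s)$ and $N=N(a,s)$. Then $N$ counts the sets $T$ with $2u(T)<s$.

A root in $(a-s,a]$ corresponds to a set $T$ with $s\le2u(T)<2s$. Split $T$ at the first element where the partial sum of the numbers $2u_j$ reaches $s$. This writes $T$ as one element together with two sets counted by $N$. By Lemma~\ref{lem:right}, the number of roots in $(a-s,a]$ is therefore at most
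\[
nN^2\le49n\varepsilon^2t^2\le t/2.
\]
Lemma~\ref{lem:main}(i), with $Y=\{\rho\}$, now gives $1\le C\varepsilon n^2\sqrt d=C/n$, which is false.

Each set $S(a)$, for any $x$, is determined by the signs of the $d$ polynomials
\[
p^{(i)}(v_1+\dots+v_n,\,v_1^2,\dots,v_n^2)
\]
at some $v\in\R^n$. They have degree at most $d$. By \cite{PoR}, $k\ge n$ polynomials of degree at most $d$ in $n$ variables have at most $(Ckd/n)^n$ sign vectors. So only $2^{O(n^2)}$ sets $S(a)$ occur, and Lemma~\ref{lem:random} meets all those with $a<\rho$ using $O(\varepsilon^{-1}n^3)$ indices.

\emph{Lower bound.} Take $u=(0,\omega,1,\dots,1)$ with $0<\omega<1$. Then $\rho$ and $a=\rho-2\omega$ are double roots, and the other $d-4$ roots satisfy $2\le\rho-r\le2n$. For these roots put $\pi_r=2\omega/(\rho-r)\in(0,1)$. The polynomial $p(a+2\omega z,x)$ is a positive multiple of
\[
z^2(z-1)^2\sum_iw_iz^i,\qquad\text{where}\quad\sum_iw_iz^i=\prod_r(1-\pi_r+\pi_rz).
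\]
Here $(w_i)$ is the distribution of a sum of independent Bernoulli variables, with mean $\nu=\sum_r\pi_r$ and variance at most $\nu$. Suppose $\nu\ge1$.

For $-1\le i\le d-3$, the sign of $p^{(i+3)}(a,x)$ is that of $w_{i+1}-2w_i+w_{i-1}$. Let $U$ be the set of those $i$ for which this number is nonpositive. These numbers are the coefficients of a real-rooted polynomial with exactly two positive roots, and the first and last of them are positive. So they have exactly two sign changes, and any zero lies between terms of opposite signs. Hence $U$ is an interval of integers.

The interval $U$ contains a mode $i^*$ of $(w_i)$. If $i^*+k\in U$ or $i^*-k\in U$, concavity gives $kw_{i^*}/2\le1$. Chebyshev's inequality gives $w_{i^*}\ge0.15/\sqrt\nu$. Darroch's theorem \cite{Dar} states that a mode of a sum of independent Bernoulli variables is within $1$ of the mean. Therefore
\[
U\subseteq[\nu-15\sqrt\nu,\ \nu+15\sqrt\nu].
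\]

As $p$ is irreducible, we can move $x$ slightly into $A\cap(0,\infty)^n$. The larger of the two roots near $a$ is then the third largest root. It has $p'>0$, and by continuity all its negative derivatives have orders in $U+3$. So $I$ must meet $U+3$.

As $\omega$ varies, $\nu$ takes every value in $[1,(d-4)/n)$. The values $\nu=(40j)^2$, for $j=1,2,\dots$, give pairwise disjoint intervals, and there are $\Omega(\sqrt{d/n})$ of them.
\end{proof}

\section{Discussion and Conclusion}

The bound of $d$ derivative inequalities per component in \cite{MS} can always be lowered to $\sqrt{8d}$, but in the worst case no choice of derivatives brings it below $c\,d^{1/4}/\log d$. For the largest root of a real-rooted polynomial, the exponent is exactly $1/4$. For the sum of $n$ square roots with its components merged, it is exactly $1/2$. Both $g_n$ and $f_n$ need only $n$ sign constraints if each radical gets its own variable. So the saving of $n-1$ variables can cost exponentially many derivative inequalities, even after optimal pruning.

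These results have limits. The lower bounds concern derivatives of the minimal polynomial, and say nothing about other kinds of isolating inequalities. We have not optimized the logarithmic factor in Theorem~\ref{thm:upper}, and Theorem~\ref{thm:sqrt} is the better bound at practical degrees. Finally, we have not determined the exponent for interior roots, or for polynomials with nonreal roots. In general we know only that it lies between $1/4$ and $1/2$.

\end{document}
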